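# An Elementary Proof of Contraction and Monotonicity Conditions for Implicit Models with M-Matrix Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Revay, Umenberger and Manchester gave convex conditions for an implicit model $e(x_{t+1},u_{t+1})=f(x_t,u_t)$ to be well-posed, contracting, monotone or positive. This paper proves their theorem using elementary calculus and one inequality, $A|z|\le|Az|$, valid for matrices with nonpositive off-diagonal entries. The proof needs no differential dynamics, matrix inverses or monotone operator theory. The printed theorem omits two hypotheses on which its original argument relies, and we show that it is false without them. We therefore assume that $\partial e/\partial x$ is an M-matrix in the contraction statement, and that $\partial e/\partial u\le0$ when comparing different inputs. Neither assumption is stronger than its counterpart in the original argument.

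## I. Introduction

Stability constraints on a dynamic model are often non-convex in its parameters. One remedy is to write the model implicitly,

$$e(x_{t+1},u_{t+1})=f(x_t,u_t),\tag{1}$$

with state $x_t\in\mathbb R^n$ and input $u_t\in\mathbb R^m$, and to constrain the Jacobians $E=\partial e/\partial x$ and $F=\partial f/\partial x$. The main theorem of Revay, Umenberger and Manchester [1, Theorem 1] does this with sign and column-sum conditions, which suit large networks.

The proof given here has three steps:

1. average the Jacobians over the segment joining two states;
2. observe that the constraints, being convex, also hold for the averages;
3. apply the inequality $A|z|\le|Az|$ to the average of $E$.

The last step yields both contraction and monotonicity, directly for pairs of trajectories.

### A. Stability of Implicit Models

The argument in [1], which is the only earlier proof we know, uses contraction analysis [3]. It bounds the induced norm of $FE^{-1}$, deduces that a differential metric decays, and integrates over a one-parameter family of trajectories. For well-posedness it refers to Tobenkin, Manchester and Megretski [2], who in turn invoke an existence theorem for strongly monotone operators.

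We borrow two devices from [2]. The first is to integrate $E$ along a segment, which is done there for well-posedness [2, Theorem 5]. The second is to measure the distance between states by a norm of $e(x)-e(y)$. This is done there with a quadratic norm, under a hypothesis on pairs of states [2, Theorem 2].

### B. Order Preservation and the $\ell_1$ Norm

Crandall and Tartar [4] showed that order preservation and $L^1$ nonexpansiveness are equivalent for integral-preserving maps. Related $\ell_1$ results for explicit continuous-time monotone systems appear in [5], [6]. In particular, column-sum conditions are integrated along segments in [6, Corollary 4.4].

Maps with M-matrix Jacobians have long been known to have order-preserving inverses [7], [8]. The inequality $A|z|\le|Az|$ is a familiar matrix form of Kato's inequality [9]. Solving an equation by minimizing its squared residual is a step in textbook proofs of the inverse function theorem [10]. Everything we need from these sources is proved below.

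### C. Contributions

The main contribution is a short, self-contained proof of all five parts of [1, Theorem 1], with two necessary corrections to the statement. Part (b) assumes that $E$ is an M-matrix, and monotonicity in the input assumes $\partial e/\partial u\le0$. Linear counterexamples show that neither hypothesis can be dropped.

As a complement, we show that the first hypothesis can be weakened to $E^{-1}\ge0$, and no further when $e$ is linear and $E$ has positive column sums.

## II. Preliminaries and Problem Setup

### Notation

Inequalities, maxima and the absolute value $|\cdot|$ act entrywise on vectors and matrices. The $\ell_p$ norm is $|\cdot|_p$, and $\mathbf 1$ is the all-ones vector, so that $|z|_1=\mathbf 1^\top|z|$. We write $A\succ B$ when $A-B$ is positive definite.

The set $\mathbb M^n$ of nonsingular M-matrices consists of the $n\times n$ matrices whose off-diagonal entries are nonpositive and whose eigenvalues have positive real part. Only the sign condition will be used.

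Throughout, $e,f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ are continuously differentiable, as in [1], and

$$E=\frac{\partial e}{\partial x},\qquad L=\frac{\partial e}{\partial u},\qquad F=\frac{\partial f}{\partial x},\qquad K=\frac{\partial f}{\partial u}.$$

All comments on [1] refer to its arXiv version.

### A. Well-Posedness and Contraction

**Definition 1 (Well-Posed).** Model (1) is *well-posed* if each triple $(x_t,u_t,u_{t+1})$ determines exactly one $x_{t+1}$.

**Definition 2 (Contraction).** Model (1) is *contracting with rate* $\alpha\in(0,1)$ if, for each input sequence, there are $p\in[1,\infty]$ and a continuous function $b>0$ such that any two trajectories driven by that input satisfy

$$|x^a_t-x^b_t|_p<\alpha^t\,b(x^a_0,x^b_0)\quad\text{for all }t\ge0.$$

### B. Monotone and Positive Models

**Definition 3 (Monotone).** Model (1) is *monotone* if $x^a_t\ge x^b_t$ for all $t$ whenever $x^a_0\ge x^b_0$ and $u^a_t\ge u^b_t$ for all $t$. It is *monotone in the initial state* if this holds whenever the two inputs coincide.

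**Definition 4 (Positive).** Model (1) is *positive* if a nonnegative initial state and nonnegative inputs always produce nonnegative states.

## III. Convex Behavioral Constraints

This section states the theorem and then accounts for each difference from the statement in [1].

### A. Stability and Monotonicity Constraints

The two added hypotheses are labelled (H1) and (H2). Each condition on the Jacobians is required at every $(x,u)$.

**Theorem 1.** *Let $0<\alpha<1$, and suppose that for some $\epsilon>0$,*

$$E+E^\top\succ\epsilon I.\tag{2}$$

*Then model (1) is:*

**(a) well-posed**;

**(b) contracting** *with rate $\alpha$ if some $n\times n$ matrix function $S(x,u)$ satisfies*

$$-S\le F\le S,\qquad \mathbf 1^\top(\alpha E-S)\ge0,\tag{3}$$

*and*

$$E\in\mathbb M^n,\tag{H1}$$

*in which case trajectories with a common input obey*

$$|x^a_t-x^b_t|_2\le\frac2\epsilon\,\alpha^t\,\big|e(x^a_0,u_0)-e(x^b_0,u_0)\big|_1;\tag{4}$$

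**(c) monotone in the initial state** *if*

$$F\ge0,\qquad K\ge0,\qquad E\in\mathbb M^n,\tag{5}$$

*and* **monotone** *if, in addition,*

$$L\le0;\tag{H2}$$

**(d) positive** *if (5) holds and*

$$e(0,u)\le f(0,0)\quad\text{for all }u\ge0;\tag{6}$$

**(e) contracting** *with rate $\alpha$ if (5) holds and*

$$\mathbf 1^\top(\alpha E-F)\ge0,\tag{7}$$

*and then also* **monotone** *under (H2) and* **positive** *under (6).*

The proof is in Appendix A.

**Remark 1.** The function $b$ obtained from (4) depends on the input through $u_0$, as does the one constructed in [1]. This is unavoidable. For $e=(1+u^2)x$ and $f=\alpha e$, taking $u_1=0$ gives $x_1=\alpha(1+u_0^2)x_0$.

**Remark 2.** The proof also covers the variant in [1, Remark 1]. Keep (2), (H1) and $|F|\le S$, and suppose that $\mathbf 1^\top(E-S)\ge\mu\mathbf 1^\top$ for some $\mu>0$. In the notation of Appendix A, estimate (11) becomes $V_{t+1}\le V_t-\mu|x^a_t-x^b_t|_1$. Hence $\sum_t|x^a_t-x^b_t|_1\le V_0/\mu$.

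### B. Relation to the Original Statement

Part (b) is printed in [1] without (H1). Its proof, however, multiplies an entrywise inequality by $E^{-1}$ and then applies [1, Lemma 1], which assumes $E\in\mathbb M^n$. Some such hypothesis is needed.

**Example 1.** Consider

$$\begin{bmatrix}3&2\\2&3\end{bmatrix}x_{t+1}=2x_t .$$

The eigenvalues of $E+E^\top$ are $2$ and $10$, so (2) holds with $\epsilon=1$. Condition (3) holds with $S=2I$ and $\alpha=\tfrac12$, since $\mathbf 1^\top(\alpha E-S)=(\tfrac12,\tfrac12)$. Yet $x_t=0$ and $x_t=2^t(1,-1)^\top$ are both trajectories, so the model is not contracting.

Parts (c) and (e) are printed without (H2). The differential dynamics [1, Eq. (13)] contain no term for a variation of $u_{t+1}$, which amounts to assuming $L=0$. Hypothesis (H2) is weaker than this, and it cannot be omitted.

**Example 2.** Let $n=m=1$, $e(x,u)=x+u$ and $f=0$. Conditions (2), (5) and (7) hold, and $e(0,0)=f(0,0)$. The model is $x_{t+1}=-u_{t+1}$, which is neither monotone nor positive.

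Finally, the positivity condition in [1] reads $e(0)=f(0,0)$, with no input argument in $e$. If it means $e(0,u)=f(0,0)$ for all $u$, it implies (6). If it means only $e(0,0)=f(0,0)$, it is insufficient by Example 2, but it implies (6) under (H2).

## IV. Discussion

### A. Comparison of the Proofs

The table lists what each proof relies on.

| Step | Proof in [1] | Appendix A |
|---|---|---|
| Existence of $x_{t+1}$ | Existence theorem for strongly monotone operators, through [2] | Minimizing a squared residual |
| One-step decay | Nonnegativity of $E^{-1}$ and an induced-norm bound on $FE^{-1}$ | The single line (11) |
| Decay between two trajectories | A separate lemma that differentiates and integrates a family of solutions | Already contained in (11) |
| Order preservation | Inverse-positivity theorem for M-matrices, applied to the differential dynamics | The same inequality that gives (11) |

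The present proof never differentiates the solution map, so it also avoids the implicit function theorem.

### B. Conservatism of the M-Matrix Hypothesis

Given (2), hypothesis (H1) is just a set of linear sign constraints, so the corrected model set remains convex. The next result shows how far (H1) can be relaxed. It is not used in the proof of Theorem 1.

**Proposition 1.** *Assume (2), and let $0<\alpha<1$.*

1. *Theorem 1(b) remains true if (H1) is replaced by the condition that $E^{-1}\ge0$ at every $(x,u)$.*
2. *Let $e(x,u)=Ex$, where $E$ is constant and $\mathbf 1^\top E>0$. If $E^{-1}$ has a negative entry, then some linear $f$ satisfies (3) while the model is not contracting with rate $\alpha$.*

The proof is in Appendix B.

## V. Conclusion

The constraints of [1] were made convex so that they could be imposed in an optimization problem. The same convexity lets them pass from Jacobians to averages of Jacobians. With (H1) and (H2) stated where they are needed, one sign inequality then gives contraction, monotonicity and positivity.

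## Appendix

### A. Proof of Theorem 1

**Lemma 1.** *If the off-diagonal entries of $A\in\mathbb R^{n\times n}$ are nonpositive, then $A|z|\le|Az|$ for all $z\in\mathbb R^n$.*

*Proof.* Fix $i$ and choose $\sigma=\pm1$ with $|z_i|=\sigma z_i$. For $j\ne i$ we have $|z_j|\ge\sigma z_j$ and $A_{ij}\le0$. Hence $(A|z|)_i\le\sigma(Az)_i\le|(Az)_i|$. ∎

*Proof of Theorem 1.* Given states $x,y$ and an input value $u$, put $z=x-y$ and

$$\bar E=\int_0^1E(y+sz,u)\,ds,\qquad \bar S=\int_0^1|F(y+sz,u)|\,ds.$$

By the fundamental theorem of calculus, the differences $\Delta e=e(x,u)-e(y,u)$ and $\Delta f=f(x,u)-f(y,u)$ satisfy

$$\Delta e=\bar Ez,\qquad|\Delta f|\le\bar S|z|.\tag{8}$$

With $c=\epsilon/2$, averaging (2) gives

$$w^\top\bar Ew\ge c|w|_2^2\quad\text{for all }w\in\mathbb R^n.\tag{9}$$

In parts (b)–(e) the off-diagonal entries of $E$ are nonpositive. So are those of $\bar E$, and Lemma 1 applies to $\bar E$.

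*Well-posedness.* Taking $w=z$ in (9) and using the Cauchy–Schwarz inequality gives

$$c|x-y|_2\le|e(x,u)-e(y,u)|_2.\tag{10}$$

Thus $e(\cdot,u)$ is injective. To see that it is surjective, fix $h\in\mathbb R^n$ and let $r(x)=e(x,u)-h$. By (10) with $y=0$, the function $|r(x)|_2^2$ tends to infinity with $|x|_2$, so it has a minimizer. At that point its gradient $2E^\top r$ vanishes. Then $r^\top Er=0$, and (2) forces $r=0$. This proves (a).

*Contraction.* Condition (3) gives $\mathbf 1^\top|F|\le\alpha\mathbf 1^\top E$, which averages to $\mathbf 1^\top\bar S\le\alpha\mathbf 1^\top\bar E$. By (8) and Lemma 1,

$$|\Delta f|_1\le\mathbf 1^\top\bar S|z|\le\alpha\mathbf 1^\top\bar E|z|\le\alpha\mathbf 1^\top|\bar Ez|=\alpha|\Delta e|_1.\tag{11}$$

For two trajectories with a common input, set $V_t=|e(x^a_t,u_t)-e(x^b_t,u_t)|_1$. By (1), inequality (11) says that $V_{t+1}\le\alpha V_t$. Since $|\cdot|_2\le|\cdot|_1$, (10) now gives

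$$c|x^a_t-x^b_t|_2\le V_t\le\alpha^tV_0.$$

This is (4), and Definition 2 holds with $p=2$ and $b=1+V_0/c$. This proves (b).

*Monotonicity.* We first show that

$$e(x,u)\ge e(y,u)\implies x\ge y.\tag{12}$$

Suppose $\Delta e\ge0$, and let $w=|z|-z\ge0$. Lemma 1 gives $\bar Ew\le|\Delta e|-\Delta e=0$, so $w^\top\bar Ew\le0$. By (9), $w=0$, that is, $z\ge0$.

Since $F,K\ge0$, the map $f$ is nondecreasing in every variable. If $x^a_t\ge x^b_t$ and $u^a\ge u^b$, then

$$e(x^a_{t+1},u^a_{t+1})=f(x^a_t,u^a_t)\ge f(x^b_t,u^b_t)=e(x^b_{t+1},u^b_{t+1})\ge e(x^b_{t+1},u^a_{t+1}).$$

The last step is an equality when the inputs coincide, and follows from (H2) otherwise. Now (12) gives $x^a_{t+1}\ge x^b_{t+1}$, and (c) follows by induction.

*Positivity.* If $x_t\ge0$ and the inputs are nonnegative, then by (5) and (6),

$$e(x_{t+1},u_{t+1})=f(x_t,u_t)\ge f(0,0)\ge e(0,u_{t+1}).$$

So $x_{t+1}\ge0$ by (12), and (d) follows by induction.

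*Contraction with monotonicity.* Conditions (5) and (7) give (H1), and also (3) with $S=F$. Hence (e) follows from (b), (c) and (d). ∎

### B. Proof of Proposition 1

*Part 1.* We use the maximum argument of Crandall and Tartar [4]. Fix $u$ and omit it from the notation. By Theorem 1(a), whose proof shows that $e$ is a bijection, and by the inverse function theorem, $e^{-1}$ is continuously differentiable on $\mathbb R^n$. Its Jacobian is $E^{-1}\ge0$, so it preserves order. Therefore the point

$$\xi=e^{-1}\big(\max\{e(x),e(y)\}\big)$$

satisfies $\xi\ge x$ and $\xi\ge y$.

The first two inequalities in (11) do not use (H1). When $z\ge0$ they give $|\Delta f|_1\le\alpha\mathbf 1^\top\Delta e$. Applying this to the pairs $(\xi,x)$ and $(\xi,y)$ and using the triangle inequality,

$$|f(x)-f(y)|_1\le\alpha\mathbf 1^\top\big(2e(\xi)-e(x)-e(y)\big)=\alpha|e(x)-e(y)|_1.$$

This is the conclusion of (11), and the rest of the proof of (b) is unchanged.

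*Part 2.* Let $q$ be a column of $E^{-1}$ with a negative entry, so that $Eq$ is a standard basis vector. Put $v=E^\top\mathbf 1>0$ and $g_j=v_j\operatorname{sign}(q_j)$. Define $f(x,u)=Fx$ with

$$F=\alpha(Eq)g^\top,\qquad S=|F|.$$

Then $\mathbf 1^\top S=\alpha|g|^\top\le\alpha v^\top$, so (3) holds. Moreover $Fq=\lambda Eq$, where

$$\lambda=\alpha\,g^\top q=\alpha\,v^\top|q|>\alpha\,v^\top q=\alpha.$$

Both $x_t=\lambda^tq$ and $x_t=0$ are trajectories, and their distance is not bounded by any multiple of $\alpha^t$. ∎

## References

[1] M. Revay, J. Umenberger, and I. R. Manchester, "Distributed identification of contracting and/or monotone network dynamics," arXiv:2107.14309, 2021. Journal version: *IEEE Trans. Autom. Control*, vol. 67, pp. 3410–3425, 2022.

[2] M. M. Tobenkin, I. R. Manchester, and A. Megretski, "Convex parameterizations and fidelity bounds for nonlinear identification and reduced-order modelling," *IEEE Trans. Autom. Control*, vol. 62, no. 7, pp. 3679–3686, 2017. arXiv:1701.06652.

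[3] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, pp. 683–696, 1998.

[4] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. Amer. Math. Soc.*, vol. 78, pp. 385–390, 1980.

[5] G. Como, E. Lovisari, and K. Savla, "Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing," arXiv:1308.1993, 2013.

[6] S. Jafarpour, A. Davydov, and F. Bullo, "Non-Euclidean contraction theory for monotone and positive systems," arXiv:2104.01321, 2021.

[7] D. Gale and H. Nikaido, "The Jacobian matrix and global univalence of mappings," *Math. Ann.*, vol. 159, pp. 81–93, 1965.

[8] J. J. Moré and W. C. Rheinboldt, "On P- and S-functions and related classes of n-dimensional nonlinear mappings," *Linear Algebra Appl.*, vol. 6, pp. 45–68, 1973.

[9] T. Kato, "Schrödinger operators with singular potentials," *Israel J. Math.*, vol. 13, pp. 135–148, 1972.

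[10] M. Spivak, *Calculus on Manifolds*. W. A. Benjamin, 1965.
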